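# Distributed System Identification with Binary Sensors: How Many Readings Does the Network Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic system is identified over a time-varying network from binary sensors whose thresholds are set by the agents' estimates. Decentralization then changes the measurements themselves. We run the distributed algorithm of Fu, Chen and Zhao and its fusion-center counterpart on the same inputs and noises, and count the readings on which they disagree during $n$ steps. Let $\lambda$ be the smallest eigenvalue of the mean Hessian. The count has order $\log n$ if $\lambda>1$ and order $n^{1-\lambda}$ if $\lambda<1$. If $\lambda=1$, its order is $(\log n/\log\log n)^2$ or $\log^2n$, according to the geometry of the inputs. No rule that receives the other agents' readings one step late achieves a smaller order. For scalar and isotropic systems at the variance-minimizing gain, we obtain explicit limit laws that are the same for all networks.

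## 1. Introduction

Distributed estimation algorithms for sensor networks are usually judged against a fusion center that receives every measurement at once. With analog sensors, or binary sensors with fixed thresholds, this benchmark can be reproduced exactly. The agents relay their raw data and replay the centralized computation after a bounded delay.

In this paper we study the setting of Fu, Chen and Zhao [1], where each binary sensor compares the output with its agent's prediction. Relaying no longer suffices. An agent that has not heard the latest readings places its threshold differently from the fusion center, and the comparison that the center would have made is never made. An altered reading moves the later thresholds, which may alter further readings. We ask how many readings are altered in all.

Comparisons with a fusion center are well developed for linear and smooth problems. They include pathwise approximation [2], central limit theorems [3] and transient times [4]. For binary sensors, [1] proves strong consistency using the expanding truncations of [5]. Later work treats privacy, tampering and weak excitation [6], [7], and efficiency with fixed thresholds [8]. Distributional results for centralized sign algorithms are given in [9], [10]. These studies of binary and sign algorithms measure the distance to the true parameter. Linearization is too coarse for our question, since even the sample median has a nonlinear remainder of order $n^{-3/4}$ [11]. Two runs of a nonsmooth stochastic gradient method are compared in [12], for worst-case losses. We know of no earlier result on the number of altered readings.

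First, we find the exact order of this number for the algorithm of [1] with independent data. The transition occurs at $\lambda=1$, whereas the classical transition for asymptotic normality occurs at $\lambda=1/2$. Above it, the distributed and centralized estimates differ by only $O_P(1/n)$. Second, we prove matching lower bounds for all delayed threshold rules, with no restriction on messages or computation. Third, we derive limit laws at the critical point. The analysis borrows from urn models [13], critical branching with immigration at zero [14], and the comparison of radial and transverse variances of random walks [15], [16].

Section 2 describes the algorithms and Section 3 the assumptions. Section 4 contains the main results and their proofs. Examples follow in Section 5 and remarks in Section 6. The Appendix states the martingale results that we use.

**Table I. Notations**

| Symbol | Meaning |
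|---|---|
| $c,\ C$ | Positive constants that may change between lines |
| $\Delta x_k$ | $x_{k+1}-x_k$ |
| $h_k,\ L,\ L_*$ | $1/(k-1)$ for $k\ge2$, $\ \log n$, $\ L/\log L$ |
| $X_n\gtrsim r_n$ | $\lim_{\eta\downarrow0}\limsup_n\mathbb P(X_n\le\eta r_n)=0$ |
| $X_n\asymp r_n$ | $X_n\gtrsim r_n$ and $X_n=O_P(r_n)$ |
| $\langle M\rangle$ | Predictable quadratic variation (its trace for vectors) |
| $\Rightarrow$ | Convergence in distribution |

## 2. Problem Formulation and Identification Algorithms

Agent $i\in\{1,\dots,N\}$, $N\ge2$, knows its input $\phi_{i,k}\in\mathbb R^l$, chooses a threshold $c_{i,k}$, and reads
$$z_{i,k+1}=\mathbb I_{[y_{i,k+1}<c_{i,k}]},\qquad y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1}.\tag{1}$$
With weight matrices $W(k)=[w_{ij}(k)]$, the distributed algorithm is
$$\theta_{i,k+1}=\sum_jw_{ij}(k)\theta_{j,k}+\frac1k\phi_{i,k}(1-2z_{i,k+1}),\qquad c_{i,k}=\phi_{i,k}^T\theta_{i,k}.\tag{2}$$

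In [1], expanding truncations are added. Each agent keeps a counter, initially zero. If a neighbor has a larger counter, the agent adopts the largest such counter and resets its estimate to zero. Otherwise it applies (2), replacing by zero the estimates of neighbors with smaller counters. If the norm of the result exceeds its counter, it resets to zero and adds one to the counter. Our results hold with or without these truncations.

The fusion center faces the same inputs and noises and sets all thresholds from one estimate:
$$\vartheta_{k+1}=\vartheta_k+\frac1{Nk}\sum_i\phi_{i,k}(1-2z^c_{i,k+1}),\qquad z^c_{i,k+1}=\mathbb I_{[y_{i,k+1}<\phi_{i,k}^T\vartheta_k]}.\tag{3}$$
The factor $1/N$ matches the gain of the network average $\bar\theta_k=N^{-1}\sum_i\theta_{i,k}$. All initial values are arbitrary and deterministic. The number of altered readings is
$$K_n=\sum_{k<n}\sum_i|z_{i,k+1}-z^c_{i,k+1}|.$$

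This number is defined for any *threshold rule*. Such a rule computes $c_{i,k}$ from all inputs $\phi_{j,s}$ and readings $z_{j,s}$ with $s\le k$, and from an independent random seed. It may know $\theta^*$, $\vartheta_1$ and all the distributions.

Put $R_j=\mathbb E[\phi_{j,k}\phi_{j,k}^T]$. A rule is *delayed* if, for every $i$ and $k$, there is a deterministic set $\mathcal S$ of agents such that $\sum_{j\in\mathcal S}R_j>0$ and $c_{i,k}$ does not use the latest readings $z_{j,k}$, $j\in\mathcal S$.

## 3. Assumptions on the Network and the Sensors

**C1)** All the variables $\phi_{i,k}$ and $d_{i,k+1}$ are independent, their laws do not depend on $k$, and the inputs are bounded.

**C2)** $\sum_{j\ne i}R_j>0$ for every $i$.

**C3)** The noise of agent $i$ has distribution function $F_i$ and a bounded density $f_i$, with $F_i(0)=1/2$, $f_i(0)>0$ and $|f_i(t)-f_i(0)|\le C|t|$.

**C4)** The matrices $W(k)$ are deterministic and doubly stochastic with positive diagonals, and their positive entries are bounded away from zero. There is a strongly connected digraph each of whose edges is present at least once in every $T_0$ consecutive steps.

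**Remark 1.** Under C2), both versions of (2) are delayed rules, with $\mathcal S=\{j:j\ne i\}$. Some overlap between agents is needed for a universal lower bound. If each agent measures its own separate coordinate, it can run (3) on that coordinate alone and obtain $K_n=0$.

**Remark 2.** Let $\Psi(k,s)=(W(k)\cdots W(s)-\mathbf 1\mathbf 1^T/N)\otimes I_l$, with an empty product equal to the identity. By [17, Proposition 1], C4) gives $\|\Psi(k,s)\|\le C\rho^{k-s}$ for some $\rho\in(0,1)$.

Write $\phi_i$ for a generic input of agent $i$, and set
$$H_i=\frac2Nf_i(0)R_i,\qquad H=\sum_iH_i,\qquad\lambda=\lambda_{\min}(H)>0,$$
$$\gamma(y)=\sum_if_i(0)\mathbb E|\phi_i^Ty|,\qquad\Gamma(y)=\frac4{N^2}\sum_if_i(0)\mathbb E\big[\phi_i\phi_i^T|\phi_i^Ty|\big].$$
The function $\gamma$ is a norm. Let $P$ be the orthogonal projection onto $\mathcal E=\ker(H-\lambda I)$.

We call the system *split* if $\mathcal E$ has an orthonormal basis such that, almost surely, each $P\phi_i$ is a multiple of some basis vector. This holds when $\lambda$ is simple. It also holds when every input lies on a coordinate axis.

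**Remark 3.** Multiplying the step sizes by $g$ is equivalent to multiplying inputs and noises by $g$, which replaces $H$ by $gH$. If $H=\lambda I$ and $g\lambda>1/2$, the asymptotic covariance of (3) is proportional to $g^2/(2g\lambda-1)$ [18]. The variance-minimizing gain therefore leads exactly to $H=I$.

Step $k$ draws $\phi_{i,k}$, $d_{i,k+1}$ and any auxiliary variables introduced below. Let $\mathcal F_k$ be generated by the seed and the steps before $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. We begin with a crude rate of convergence.

**Lemma 1.** *Assume C1)–C4). Almost surely, there are finitely many truncations and each series $\sum_k(\theta_{i,k}-\bar\theta_k)$ converges. There are constants $\epsilon\in(0,1)$ and $C_0$ such that, almost surely, for all large $k$ and all $i$,*
$$\|\theta_{i,k}-\theta^*\|\le k^{-\epsilon},\qquad\|\vartheta_k-\theta^*\|\le k^{-\epsilon},\qquad\|\theta_{i,k}-\bar\theta_k\|\le C_0/k.\tag{4}$$

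***Proof***: Suppose that (2) is used from time $m$ on. Stack the vectors $\theta_{i,k}-\bar\theta_k$ into $e_k$, and the bounded vectors $\phi_{i,k}(1-2z_{i,k+1})$ into $O_k$. Then
$$e_k=\Psi(k-1,m)e_m+\sum_{s=m}^{k-1}\frac1s\Psi(k-1,s+1)O_s,\tag{5}$$
so $\|e_k\|\le C\rho^{k-m}\|e_m\|+C/k$.

Each $F_i$ is Lipschitz and satisfies $t(2F_i(t)-1)\ge ct^2/(1+|t|)$. Hence $x_k=\bar\theta_k-\theta^*$ obeys
$$\mathbb E_k\|x_{k+1}\|^2\le\|x_k\|^2-\frac{c\|x_k\|^2}{k(1+\|x_k\|)}+\frac Ck\Big(\|e_k\|+\frac1k\Big)(1+\|x_k\|^2).\tag{6}$$
Theorem A1 gives $x_k\to0$. Applied again, it shows that $k^{3\epsilon}\|x_k\|^2$ converges if $3\epsilon<\min(c/2,1)$. The same argument with $e_k=0$ applies to $\vartheta_k$. This proves (4) when truncations are absent.

Now consider the first time a counter reaches a large level $r$. Agents enter this level with estimate zero and ignore estimates from lower levels. Within $(N-1)T_0$ steps, all agents are therefore at level $r$, with estimates bounded independently of $r$ (as in [1, Lemma 3]). They then follow (2), and another truncation requires $\|x_k\|\ge r-C$ for that recursion. By (6) and the supermartingale maximal inequality, this has probability at most $C/r^2$. Thus the truncations stop almost surely, and (4) holds for the truncated algorithm too.

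Finally, summing (5) expresses $\sum_{k\le n}e_k$ as a convergent sequence plus $\sum_{s<n}s^{-1}Q_sO_s$. Here $Q_s=\sum_{k>s}\Psi(k-1,s+1)$ is deterministic and bounded. By (4), $O_s$ is a bounded martingale difference plus $O(s^{-\epsilon})$, so the last series converges. $\square$

Switching off the truncations after a large fixed time changes the trajectory with arbitrarily small probability. It therefore suffices to prove our results for that modification, which we use from now on.

## 4. Number of Readings Altered by the Network

Define
$$r_n=\begin{cases}\log n,&\lambda>1,\\(\log n/\log\log n)^2,&\lambda=1\text{ and the system is split},\\\log^2n,&\lambda=1\text{ and the system is not split},\\n^{1-\lambda},&\lambda<1.\end{cases}$$

**Theorem 1.** *Assume C1)–C4).*

*i) For the distributed algorithm, $K_n\asymp r_n$. The difference $\theta_{i,n}-\vartheta_n$ is $O_P(1/n)$ if $\lambda>1$, and $O_P(\log n/n)$ if $\lambda=1$. If $\lambda<1$, there is a random vector $Z\in\mathcal E\setminus\{0\}$ such that, for all $i$,*
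$$n^\lambda(\theta_{i,n}-\vartheta_n)\to Z,\qquad\frac{K_n}{n^{1-\lambda}}\to\frac{\gamma(Z)}{1-\lambda}\quad\text{a.s.}$$

*ii) Every delayed rule has $K_n\gtrsim r_n$. If $\lambda<1$, every estimate $\hat\vartheta_n$ computed from the rule's entire record of inputs and readings satisfies $\|\hat\vartheta_n-\vartheta_n\|\gtrsim n^{-\lambda}$.*

Let $\phi_i^{(1)}$ be the first coordinate of $\phi_i$, and put
$$\kappa_1=\sum_if_i(0)\mathbb E|\phi_i^{(1)}|,\qquad\kappa_3=\frac1{N^2}\sum_if_i(0)\mathbb E|\phi_i^{(1)}|^3.$$

**Theorem 2.** *Assume C1)–C4) and $H=I$, and consider the distributed algorithm.*

*i) If $l=1$, then, with $\mathcal N$ standard normal,*
$$\Big(\frac{\log\log n}{\log n}\Big)^2K_n\Rightarrow\frac{\kappa_1\kappa_3}{\mathcal N^2}.$$

*ii) If $l\ge2$ and each $\phi_i$ has a rotation-invariant law, then, with $B$ a standard Brownian motion in $\mathbb R^{l-1}$,*
$$\Big(\frac{n\|\theta_{i,n}-\vartheta_n\|}{\log n},\ \frac{K_n}{\log^2n}\Big)\Rightarrow\Big(\kappa_3\|B_1\|^2,\ \kappa_1\kappa_3\int_0^1\|B_t\|^2dt\Big).$$

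The proofs rest on Lemmas 2–6.

- Lemma 2 shows that a delayed rule misses the central threshold by order $1/k$.
- We then construct a second fusion center that the rule cannot distinguish from the first. Lemma 3 shows that their difference obeys the same estimates as $\bar\theta_k-\vartheta_k$.
- Lemma 4 bounds both differences.
- Lemmas 5 and 6 treat $\lambda<1$ and $\lambda=1$.

Fix a delayed rule. On the probability scale, the thresholds of the center and of the rule are
$$a_{i,k}=F_i(\phi_{i,k}^T(\vartheta_k-\theta^*)),\qquad b_{i,k}=F_i(c_{i,k}-\phi_{i,k}^T\theta^*).$$
For a fixed unit vector $v$, define the bounded sequence
$$\iota_k=\sum_i\mathbb E_k\big[(v^T\phi_{i,k})^2\min\{1,k|a_{i,k}-b_{i,k}|\}\big].$$

**Lemma 2.** *For large $k$, $\mathbb E_{k-1}\iota_k\ge c$ whenever $\|\vartheta_{k-1}-\theta^*\|\le(k-1)^{-\epsilon}$. Almost surely, as $j\to\infty$ and uniformly in $n\ge j$,*
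$$\sum_{j\le k<n}h_k\iota_k\ge c\log(n/j)-o(1).\tag{7}$$

***Proof***: Fix $i$, and take $j$ in the set $\mathcal S$ belonging to $(i,k)$. Condition on $\mathcal F_{k-1}$, the inputs of steps $k-1$ and $k$, and all noises of step $k-1$ except $d_{j,k}$. This determines $b_{i,k}$.

The reading $z^c_{j,k}$ still takes each value with probability at least $1/3$. By (3) and C3), the two resulting values of $a_{i,k}$ differ by at least $c|\phi_{i,k}^T\phi_{j,k-1}|/k$. One of them is at least half this distance from $b_{i,k}$. Since the inputs are bounded, the conditional mean of the minimum in $\iota_k$ is at least $c(\phi_{i,k}^T\phi_{j,k-1})^2$.

Averaging over $\phi_{j,k-1}$ and over $j\in\mathcal S$ gives at least $c\|\phi_{i,k}\|^2$. Thus
$$\mathbb E_{k-1}\iota_k\ge c\sum_i\mathbb E[(v^T\phi_i)^2\|\phi_i\|^2]>0.$$
The martingale series $\sum_kh_k(\iota_k-\mathbb E_{k-1}\iota_k)$ converges, and (7) follows. $\square$

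We now construct the second fusion center by generating the noises in two stages. At step $k$, cut $(0,1)$ at $b_{i,k}$ and at the points of a grid of mesh $1/k$ with an independent uniform shift. Independently for each agent, choose a cell with probability equal to its length. Then draw two independent uniform points $U_{i,k},U'_{i,k}$ from that cell.

Each of the arrays $F_i^{-1}(U_{i,k})$ and $F_i^{-1}(U'_{i,k})$ has the law of the noise. Both give the rule the same readings, because the cell lies on one side of $b_{i,k}$. Run (3) on the two arrays to obtain $\vartheta$ and $\vartheta'$.

Let $\mathcal O$ be generated by the seed and all inputs, shifts and chosen cells. The rule's entire record is $\mathcal O$-measurable. Later cells do not depend on the positions of points within earlier cells. Hence *the two central runs are independent and identically distributed given $\mathcal O$*.

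We treat two pairs together: the *network pair* $(\bar\theta,\vartheta)$, whose rule is (2), and the *replica pair* $(\vartheta,\vartheta')$, whose rule is any delayed rule. For either pair, let $Y_k$ be $k-1$ times the difference of the estimates. Let $\chi_{i,k}\in\{0,\pm1\}$ be the corresponding difference of agent $i$'s readings at step $k$. Then
$$Y_{k+1}=(1+h_k)Y_k+J_k,\qquad J_k=-\frac2N\sum_i\phi_{i,k}\chi_{i,k}.\tag{8}$$

Put $\xi_{i,k}=(k-1)(\theta_{i,k}-\bar\theta_k)$ for the network pair and $\xi_{i,k}=0$ for the replica pair. Define
$$M_n=\sum_{k<n}(J_k-\mathbb E_kJ_k),\qquad K_n^*=\sum_{k<n}\sum_i|\chi_{i,k}|,\qquad\Lambda_n=\sum_{k<n}\mathbb E_k\Delta K_k^*,$$
and let $\Sigma_k=\operatorname{Cov}(J_k|\mathcal F_k)$. The martingale $M$ has bounded increments, and $\langle M\rangle_n\le C\Lambda_n$.

Call a large time $k$ *regular* if the estimates of the pair satisfy the relevant bounds in (4). For a large fixed $m$, let $\zeta$ be the first irregular time $k\ge m$. By Lemma 1, $\mathbb P(\zeta=\infty)\to1$ as $m\to\infty$.

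**Lemma 3.** *For either pair, at regular times and with deterministic constants,*
$$\mathbb E_k\Delta Y_k=h_k\Big\{(I-H)Y_k-\sum_iH_i\xi_{i,k}+O\big(k^{-\epsilon}(1+\|Y_k\|)\big)\Big\},\tag{9}$$
$$\Delta\Lambda_k=h_k\{\gamma(Y_k)+O(1+k^{-\epsilon}\|Y_k\|)\},\tag{10}$$
$$\Sigma_k=h_k\{\Gamma(Y_k)+O(1+k^{-\epsilon}\|Y_k\|)\},\qquad v^T\Sigma_kv\ge ch_k\iota_k.\tag{11}$$
*Almost surely, $\liminf_n\Lambda_n/\log n>0$ and $K_n^*/\Lambda_n\to1$.*

***Proof***: Given $\mathcal F_k$ and the inputs of step $k$, the $\chi_{i,k}$ are independent. Let $\mu_i$ and $p_i$ be the conditional means of $\chi_{i,k}$ and $|\chi_{i,k}|$. By C3),
$$\mu_i=h_k(f_i(0)+O(k^{-\epsilon}))\,\phi_{i,k}^T(Y_k+\xi_{i,k}).$$
We claim that
$$|\mu_i|\le p_i\le|\mu_i|+\frac2k,\qquad p_i\ge\frac1{8k}\min\{1,k|a_{i,k}-b_{i,k}|\}.\tag{12}$$

For the network pair, $p_i=|\mu_i|=|a_{i,k}-b_{i,k}|$. For the replica pair, the first bounds follow from $|U_{i,k}-U'_{i,k}|\le1/k$. For the last bound, consider the cell containing $a_{i,k}$. If this cell is chosen, the two central readings are independent. Given the shift, their probability of disagreement is therefore at least the distance from $a_{i,k}$ to the boundary of the cell. The grid is at distance at least $1/(4k)$ from $a_{i,k}$ with probability $1/2$. This proves (12).

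Averaging over the inputs gives (9) and (10). It also gives the first part of (11), since the products of conditional means are
$$O\big(h_k^2(1+\|Y_k\|)^2\big)=O\big(h_kk^{-\epsilon}(1+\|Y_k\|)\big).$$
The conditional variance of $\chi_{i,k}$ is at least $p_i-p_i^2\ge p_i/2$, which gives the second part. The final assertions follow from (7) and Theorem A2 i). $\square$

**Lemma 4.** *For either pair,*
$$\mathbb E[\|Y_k\|;\zeta>k]=\begin{cases}O(1),&\lambda>1,\\O(\log k),&\lambda=1,\\O(k^{1-\lambda}),&\lambda<1.\end{cases}\tag{13}$$
*If $\lambda<1$ and $Y_m=0$, the bound is $C(k/m)^{1-\lambda}$ with $C$ independent of $m$. If $\lambda=1$ and $V_k=(I-P)Y_k$, then*
$$Y_k=O(k^{\epsilon/2})\ \text{a.s.},\qquad P(Y_k-M_k)=O(1)\ \text{a.s.},\qquad\sum_{k<n}h_k\|V_k\|=O_P(L^{3/2}).\tag{14}$$

***Proof***: Let $Q$ be a nonzero orthogonal projection commuting with $H$, and let $\mu$ be the smallest eigenvalue of $H$ on its range. For $A\ge1$ put $G_k=(A^2+\|QY_k\|^2)^{1/2}$. Concavity of the square root gives
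$$\Delta G_k\le\frac{2(QY_k)^T\Delta Y_k+\|\Delta Y_k\|^2}{2G_k}.$$
At regular times, $\mathbb E_k\|\Delta Y_k\|^2\le Ch_k(1+\|Y_k\|)$. Also $G_k-A\le\|QY_k\|^2/G_k\le G_k$. Hence (9) yields
$$\mathbb E_k\Delta G_k\le h_k\big\{(1-\mu)G_k+CA+C(k^{-\epsilon}+G_k^{-1})(1+\|Y_k\|)\big\}.\tag{15}$$

For $Q=I$ and $A=1$, this gives
$$\mathbb E_kG_{k+1}\le\big(1+(1-\lambda)h_k+Ch_kk^{-\epsilon}\big)G_k+Ch_k.$$
Iteration proves (13) and the bound for $Y_m=0$.

Let $\lambda=1$. Theorem A1, applied to $k^{-\epsilon/2}G_k$, gives the first assertion of (14). By (9) and Lemma 1, the series $\sum_kP\,\mathbb E_k\Delta Y_k$ then converges, which gives the second.

For the third, we may assume $P\ne I$. Take $Q=I-P$ and $A=\sqrt L$ in (15). Now $\mu>1$, and (13) gives $\mathbb E[G_k;\zeta>k]\le C\sqrt L$ for $m\le k\le n$. Sum this with weights $h_k$, and recall that $\mathbb P(\zeta<\infty)$ can be made arbitrarily small. $\square$

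By (10) and (13),
$$\Lambda_n=O_P(L)\ \text{ if }\lambda>1,\qquad\Lambda_n=O_P(L^2)\ \text{ if }\lambda=1.\tag{16}$$

**Lemma 5.** *Let $\beta=1-\lambda>0$. For either pair, almost surely, $Y_n/n^\beta\to Z\in\mathcal E$ and $K_n^*/n^\beta\to\gamma(Z)/\beta$. For the replica pair, $Z\ne0$ almost surely.*

***Proof***: Put $\pi_k=\prod_{s=m}^{k-1}(1+\beta h_s)$. This is within constant factors of $(k/m)^\beta$, and $\pi_k/k^\beta$ has a positive limit. With $w_k=\mathbb E_k\Delta Y_k-h_k(I-H)Y_k$,
$$\frac{Y_{k+1}}{\pi_{k+1}}=\Big(I-\frac{h_k(H-\lambda I)}{1+\beta h_k}\Big)\frac{Y_k}{\pi_k}+\frac{\Delta M_k+w_k}{\pi_{k+1}}.\tag{17}$$
By Lemmas 3 and 4, the sums of $\operatorname{tr}\Sigma_k/\pi_{k+1}^2$ and $\|w_k\|/\pi_{k+1}$ over $m\le k<\zeta$ have finite expectations. So the last terms in (17) form a convergent series on $\{\zeta=\infty\}$. The component of $Y_k/\pi_k$ in $\mathcal E$ converges, and the other eigencomponents tend to zero by Kronecker's lemma. The limit of $K_n^*/n^\beta$ follows from Lemma 3.

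Suppose that $\mathbb P(Z=0)>0$ for the replica pair, and fix $\eta>0$. By Lévy's zero-one law, some event $\Omega_0\in\mathcal F_{m_0}$ of positive probability satisfies $\mathbb P(Z=0|\Omega_0)>1-\eta$. We work conditionally on $\Omega_0$ and take $m>m_0$.

Construct a third run $\vartheta''$. It uses $U'$ before step $m$, and fresh uniform points of the chosen cells from step $m$ on. The pairs $(\vartheta,\vartheta')$ and $(\vartheta,\vartheta'')$ have the same law, so
$$\mathbb P\big(k^\lambda(\vartheta'_k-\vartheta''_k)\to0\big)\ge1-2\eta.\tag{18}$$

From step $m$ on, Lemmas 2–4 apply to $(\vartheta',\vartheta'')$, with $Y_m=0$ and $\xi=0$. We now use our notation for this pair. For a unit vector $v\in\mathcal E$, let
$$S_j=\sum_{m\le k<j\wedge\zeta}\frac{v^T\Delta M_k}{\pi_{k+1}}.$$
With constants independent of $m$ and $\Omega_0$,
$$\mathbb ES_\infty^2\le C,\qquad\mathbb E\sum_{m\le k<\zeta}\frac{\|w_k\|}{\pi_{k+1}}\le Cm^{-\epsilon}.\tag{19}$$

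Let $\tau$ be the minimum of $2m$, $\zeta$ and the exit time of $S$ from $[-1,1]$. Put $p=\mathbb P(|S_\tau|>1)$. Then $\mathbb ES_\tau^2\ge p$. By (11) and Lemma 2, also
$$\mathbb ES_\tau^2\ge c\,\mathbb E\sum_{m\le k<\tau}h_k\iota_k\ge c-C\big(p+\mathbb P(\zeta<\infty)\big).$$
Thus $\mathbb ES_\tau^2\ge c$ for large $m$. Since $S_\tau$ is bounded, $\mathbb E|S_\infty|\ge\mathbb E|S_\tau|\ge c$.

By (19) and the Paley–Zygmund inequality, $\mathbb P(|S_\infty|\ge c/2)\ge c'$, where $c'>0$ does not depend on $\eta$. By (17) and (19), the limit of $v^TY_k/\pi_k$ is then nonzero with probability at least $c'-o(1)$ as $m\to\infty$. This contradicts (18) when $\eta<c'/2$. $\square$

In Lemma 6 and in the proof of Theorem 2, constants in pathwise bounds may depend on the sample path, but not on $k$ or $n$. One-step bounds hold for all large $k$.

For a function $g$, write the Doob decomposition as
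$$g(M_k)=g(0)+M_k^g+D_k^g,$$
with $M^g$ a martingale and $D^g$ predictable. We use the same notation for functions of a projection of $M$. We estimate $\Delta D_k^g$ by Taylor's formula, using the boundedness of $\Delta M_k$.

**Lemma 6.** *If $\lambda=1$, then $K_n^*\asymp r_n$ for either pair.*

***Proof***: By Lemma 3 it suffices to consider $\Lambda_n$. Let $v\in\mathcal E$ be a unit vector. If the seminorm $y\mapsto v^T\Gamma(y)v$ vanishes at $y$, then $(v^T\phi_i)(\phi_i^Ty)=0$ almost surely for all $i$. In that case $v^Ty=v^THy=0$. Finite dimensionality therefore gives $v^T\Gamma(y)v\ge c|v^Ty|$.

Let $P'$ project onto any subspace of $\mathcal E$ containing $v$. Summing over an orthonormal basis and using (11) and (14), we obtain
$$\operatorname{tr}(P'\Sigma_k)\ge ch_k\max\{\iota_k,\|P'M_k\|-C\},\qquad\frac{\operatorname{tr}(P'\Sigma_k)}{1+\|P'M_k\|}\ge ch_k\iota_k.\tag{20}$$

*Step 1: the lower bound $L_*^2$.* Apply the function
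$$g(x)=(1+|x|)\log(1+|x|)-|x|,\qquad g''(x)=\frac1{1+|x|},\tag{21}$$
to $v^TM_k$. By (7) and (20), $D_n^g\ge cL$ for large $n$.

By (16) and Theorem A2 ii), $\max_{k\le n}\|M_k\|\le L^2$ with probability tending to one. On this event,
$$cL_*\le C|v^TM_n|+\frac{|M_n^g|}{\log L},\qquad\Big\langle\frac{M^g}{\log L}\Big\rangle_n\le C\Lambda_n.$$
Theorem A2 ii) now gives $\Lambda_n\gtrsim L_*^2$.

*Step 2: the upper bound for split systems.* Let $v$ belong to the basis in the definition of a split system. An input with $v^T\phi_i\ne0$ is orthogonal to the other basis vectors. Hence
$$v^T\Sigma_kv\le Ch_k(1+|v^TM_k|+\|V_k\|).$$
Apply $\tilde g(x)=\sqrt L\,g(x/\sqrt L)$ to $v^TM_k$. Its second derivative is $1/(\sqrt L+|x|)$, so by (14),
$$D_n^{\tilde g}\le C\sum_{k<n}h_k\big(1+\|V_k\|/\sqrt L\big)=O_P(L).$$

Theorem A2 ii) gives $\max_{k\le n}\tilde g(v^TM_k)=O_P(L)$. Since $\tilde g(x)\ge c|x|\log L$ for $|x|\ge L^{3/4}$, we get $\max_{k\le n}|v^TM_k|=O_P(L_*)$. By Theorem A2 iii), $\langle v^TM\rangle_n=O_P(L_*^2)$. Using (20) and summing over the basis,
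$$\sum_{k<n}h_k\|PM_k\|=O_P(L_*^2).\tag{22}$$
Together with (10) and (14), this gives $\Lambda_n=O_P(L_*^2)$.

*Step 3: the lower bound for systems that are not split.* Call a line in $\mathcal E$ an *axis* if, almost surely, every $P\phi_i$ is parallel or orthogonal to it. Since $H>0$, each axis contains a nonzero $P\phi_i$ with positive probability. Distinct axes are therefore orthogonal. They do not span $\mathcal E$, because the system is not split. Let $P'$ project onto their orthogonal complement in $\mathcal E$.

An input with $P'\phi_i\ne0$ is orthogonal to every axis, and no line in the range of $P'$ is an axis. By compactness, there is a deterministic $c_0>0$ with
$$\operatorname{tr}[(P'-uu^T)\Gamma(u)]\ge c_0$$
for all unit vectors $u$ in that range.

Write $P'M_k=s_ku_k$ with $s_k=\|P'M_k\|$. By (11) and (14),
$$P'\Sigma_kP'=h_k\{s_kP'\Gamma(u_k)P'+O(1+\|V_k\|)\}.\tag{23}$$
Apply $G(x)=(1+\|x\|^2)^{1/2}$ to $P'M_k$. For large $s_k$, Taylor's formula gives
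$$\Delta D_k^G=\frac{h_k}2\Big\{\operatorname{tr}[(P'-u_ku_k^T)\Gamma(u_k)]+O\Big(\frac{1+\|V_k\|}{s_k}\Big)\Big\}.\tag{24}$$

To handle small $s_k$, we add a radial correction. Let $A=L^{2/3}$ and $q(0)=q'(0)=0$. Set $q''(s)=1/(1+s)$ on $[0,A]$. Then set $q''(s)=-4/(1+s)$ until $q'$ returns to zero, which happens at $1+s=(1+A)^{5/4}$. Keep $q$ constant afterwards. Thus
$$0\le q'\le\log(1+A),\qquad0\le q\le CL^{5/6}\log L.$$
The Hessian of $q(\|x\|)$ is at least $I/(1+\|x\|)$ for $\|x\|<A$, and at least $-4I/(1+\|x\|)$ elsewhere.

Let $\psi(x)=G(x)+\eta q(\|x\|)$, with a deterministic $\eta>0$ small in terms of $c_0$ and $\Gamma$. If $s_k\le A/2$, then (20) and the convexity of $G$ give $\Delta D_k^\psi\ge ch_k\iota_k$. If $s_k>A/2$, then (23) and (24) give
$$\Delta D_k^\psi\ge h_k\{c_0/4-C(1+\|V_k\|)/A\}.$$
By (7) and (14), $D_n^\psi\ge cL-O_P(L^{5/6})$.

The correction is constant beyond radius $CL^{5/6}$, so (23) gives
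$$\langle M^q\rangle_n\le C\log^2L\sum_{k<n}h_k(L^{5/6}+\|V_k\|)=o_P(L^2).$$
Consequently $cL\le\|M_n\|+|M_n^G|+o_P(L)$. Both $M$ and $M^G$ have predictable variation at most $C\Lambda_n$. Theorem A2 ii) gives $\Lambda_n\gtrsim L^2$, and (16) is the matching upper bound. $\square$

***Proof of Theorem 1***: For the replica pair, Lemmas 3, 5 and 6 give $K_n^*\gtrsim r_n$ in every case. Let $K_n'$ count the disagreements between the rule and the run $\vartheta'$. Then $K_n^*\le K_n+K_n'$, and $K_n,K_n'$ are independent and identically distributed given $\mathcal O$. By Jensen's inequality,
$$\mathbb P(K_n\le\eta r_n)^2\le\mathbb E\big[\mathbb P(K_n\le\eta r_n|\mathcal O)^2\big]\le\mathbb P(K_n^*\le2\eta r_n).$$
Thus $K_n\gtrsim r_n$. Since $\hat\vartheta_n$ is $\mathcal O$-measurable, the same argument gives
$$\mathbb P(\|\hat\vartheta_n-\vartheta_n\|\le\eta n^{-\lambda})^2\le\mathbb P(\|\vartheta_n-\vartheta_n'\|\le2\eta n^{-\lambda}).$$
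Lemma 5 completes the proof of ii).

For the network pair, $K_n^*=K_n$ and $\theta_{i,n}-\vartheta_n=h_n(Y_n+\xi_{i,n})$. The upper bounds and limits in i) follow from (16) and Lemmas 3–6. The lower bounds follow from ii). When $\lambda<1$, the lower bound forces the almost sure limit $\gamma(Z)/(1-\lambda)$ to be positive, so $Z\ne0$. $\square$

***Proof of Theorem 2***: We use the network pair. Here $P=I$, so $Y_k-M_k$ is almost surely bounded. In both cases $\gamma(y)=\kappa_1\|y\|$, and
$$\Lambda_n=\kappa_1\sum_{k<n}h_k\|M_k\|+O(L).\tag{25}$$

*i)* By (11), $\Sigma_k=h_k(4\kappa_3|M_k|+O(1))$. For the function (21), this gives
$$\Delta D_k^g=h_k\{2\kappa_3+O((1+|M_k|)^{-1})\}.$$
We first show that the errors sum to $o_P(L)$.

Fix $R>0$. The function $G(x)=(1+x^2)^{1/2}$ is Lipschitz, and its second derivative is positive. Hence (11), Lemma 6 and Theorem A2 give
$$c_R\sum_{k<n}h_k\iota_k\mathbb I_{[|M_{k-1}|\le R]}\le D_n^G+O(1)=O_P(L_*).$$
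Replacing $\iota_k$ by $\mathbb E_{k-1}\iota_k$ changes the sum by a convergent martingale. By Lemma 2, $\sum_{k<n}h_k\mathbb I_{[|M_k|\le R]}=o_P(L)$. As $R$ is arbitrary,
$$g(M_k)=M_k^g+2\kappa_3\log k+o_P(L)\quad\text{uniformly in }k\le n.\tag{26}$$

Since $g\ge0$, (26) shows that $\min_{k\le n}M_k^g/L\ge-2\kappa_3-o_P(1)$. Conversely, fix $\eta\in(0,1)$. By (22), some $k\in[n^{1-\eta},n]$ has $|M_k|=O_P(L/\log^2L)$, and hence $g(M_k)=o_P(L)$. Therefore
$$\min_{k\le n}M_k^g/L\to-2\kappa_3\quad\text{in probability}.\tag{27}$$

Stop $M^g/L$ at time $n$, or earlier if $|M_k|$ exceeds $L$. The latter has probability tending to zero by Step 2 of Lemma 6. Continue the stopped martingale with independent symmetric steps $\pm1/L$. Its increments are $O(\log L/L)$, so by Theorem A3 i) it converges to Brownian motion when timed by its predictable variation.

By (27), $\langle M^g\rangle_n/L^2$ lies, with probability tending to one, between the passage times of this process to $-2\kappa_3+\eta$ and $-2\kappa_3-\eta$. The Brownian passage time to $-x$ has the law of $x^2/\mathcal N^2$. Letting $\eta\downarrow0$ gives
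$$\langle M^g\rangle_n/L^2\Rightarrow4\kappa_3^2/\mathcal N^2.$$

Finally,
$$\langle M^g\rangle_n=\sum_{k<n}\Sigma_k\big(\log(1+|M_k|)+O(1)\big)^2.$$
The times with $|M_k|\le L/\log^3L$ contribute $o(L_*^2)$ to $\langle M\rangle_n$. At the other times, $\log(1+|M_k|)=(1+o(1))\log L$ as long as $|M_k|\le L$. Hence $\langle M\rangle_n/L_*^2\Rightarrow4\kappa_3^2/\mathcal N^2$. By (25), $\Lambda_n=\kappa_1\langle M\rangle_n/(4\kappa_3)+O(L)$, which proves i).

*ii)* Rotation in the first two coordinates gives $\mathbb E|\phi_i^{(1)}|^3=2\mathbb E[(\phi_i^{(2)})^2|\phi_i^{(1)}|]$. Thus $\Gamma(u)=2\kappa_3(I+uu^T)$ for unit vectors $u$. By (11) and (24),
$$\Delta D_k^G=h_k\{(l-1)\kappa_3+O(1/G(M_k))\},\qquad\Delta\langle M^G\rangle_k=h_k\{4\kappa_3G(M_k)+O(1)\}.$$
Also $\Delta D_k^G\ge ch_k\iota_k$. This follows from the first formula when $\|M_k\|$ is large, and from (11) and the positive definite Hessian of $G$ otherwise.

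Evaluate $G(M_k)/L$, $M_k^G/L$ and $D_k^G/L$ at $k=\lfloor n^t\rfloor$, $0\le t\le1$. By (16), $\max_{k\le n}G(M_k)=O_P(L)$. The displayed formulas and Theorem A3 ii) show that these processes are tight. Every subsequential limit is continuous and has the form
$$X=\widetilde M+D\ge0,\qquad X_0=0,\qquad\langle\widetilde M\rangle_t=4\kappa_3\int_0^tX_s\,ds,$$
where $\widetilde M$ is a local martingale. The process $D$ is Lipschitz, and $D'=(l-1)\kappa_3$ on $\{X>0\}$. By (7), $D'$ is almost everywhere bounded below by a positive random constant.

It remains to show that $X$ spends no time at zero. Let $\mathcal L^x$ be its local time on $[0,1]$. By Theorem A4,
$$\int_0^\infty\frac{\mathcal L^x}x\,dx=4\kappa_3\int_0^1\mathbb I_{[X_t>0]}dt<\infty.$$
Right continuity forces $\mathcal L^0=0$. Since $\mathcal L^0=2\int_0^1\mathbb I_{[X_t=0]}dD_t$, the zero set of $X$ has Lebesgue measure zero.

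Therefore $D_t=(l-1)\kappa_3t$, and $X/\kappa_3$ has the law of $\|B\|^2$ by Theorem A4. The assertion follows from (25) and $K_n/\Lambda_n\to1$. $\square$

## 5. Numerical Examples

The following values are computed from the theorems, not from simulations.

Take the inputs and noises of the example in [1], with any weights satisfying C4). There $N=100$, $l=8$, and the noise is Gaussian with variance $0.09$. Each agent measures one coordinate, with input uniform on $[-1,1]$, and each coordinate has 12 or 13 agents. The system is split, and
$$\lambda=\frac2{100}\cdot\frac1{0.3\sqrt{2\pi}}\cdot\frac{12}3\approx0.106.$$
With step size $g/k$, Theorem 1 gives the following orders.

| Gain $g$ | Order of $K_n$ |
|---|---|
| $1$ | about $n^{0.894}$ |
| $7$ | about $n^{0.255}$ |
| $1/\lambda\approx9.40$ | $(\log n/\log\log n)^2$ |
| above $1/\lambda$ | $\log n$ |

At $g=7$ both algorithms converge at rate $n^{-1/2}$ and have the same normal limit, yet polynomially many readings differ.

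Next, let all agents have the same input law, and tune the gain so that $H=I$. With $m_p=\mathbb E|\phi^{(1)}|^p$,
$$\kappa_1\kappa_3=\frac{m_1m_3}{4m_2^2}.$$
The limits for $K_n$ in Theorem 2 then depend on neither the network, the number of agents, nor the noise laws. For a constant scalar input, the limit is $1/(4\mathcal N^2)$. For inputs uniform on a sphere in $\mathbb R^3$, $\kappa_1\kappa_3=9/32$, and the limit of $K_n/\log^2n$ has Laplace transform $1/\cosh(3\sqrt t/4)$.

## 6. Concluding Remarks

When estimates set the thresholds, a one-step delay prevents a network from reproducing the measurements of a fusion center. We have found the exact order of the discrepancy and shown that the algorithm of [1] attains the smallest order possible. For scalar and isotropic systems, the variance-minimizing gain lies exactly at the transition between logarithmic and polynomial growth.

Our proofs use independent inputs, whereas [1] allows mixing inputs. That extension remains open, as do the leading constant for $\lambda>1$ and the critical limit law for general anisotropic inputs.

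## Appendix

**Theorem A1** ([19]). *Let $X_k,\alpha_k,\beta_k,\delta_k$ be nonnegative and adapted, with $\mathbb E_kX_{k+1}\le(1+\alpha_k)X_k+\beta_k-\delta_k$. Almost surely on $\{\sum_k(\alpha_k+\beta_k)<\infty\}$, the sequence $X_k$ converges and $\sum_k\delta_k<\infty$.*

**Theorem A2.**

*i) If an adapted increasing process $K$ has bounded increments and compensator $\Lambda$, then $K_n/\Lambda_n\to1$ almost surely on $\{\Lambda_\infty=\infty\}$* [20].

*ii) If a nonnegative submartingale $X$ starts at zero and has compensator $D$, then $\mathbb P(\max_{k\le n}X_k\ge x,\ D_n\le s)\le s/x$. This applies to $X=\|M\|^2$ and $D=\langle M\rangle$ for a square-integrable martingale $M$ starting at zero.*

*iii) If also $\|\Delta M_k\|\le b$, then $\mathbb P(\max_{k\le n}\|M_k\|\le x,\ \langle M\rangle_n\ge s)\le(x+b)^2/s$.*

Parts ii) and iii) are forms of Lenglart's inequality and follow by optional stopping; see [21, Chapter I].

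**Theorem A3.** *Let $M^{(n)}$ be real martingales starting at zero, with jumps bounded by constants tending to zero.*

*i) If each $\langle M^{(n)}\rangle$ increases to infinity, then $M^{(n)}$, time-changed by the inverse of $\langle M^{(n)}\rangle$, converges weakly to standard Brownian motion* [22].

*ii) If the processes $\langle M^{(n)}\rangle$ are tight with continuous limits, so are the $M^{(n)}$. In any joint limit with other adapted processes, the limit of $M^{(n)}$ is a continuous local martingale whose quadratic variation is the limit of $\langle M^{(n)}\rangle$* [21, Chapters VI and IX].

**Theorem A4** ([23, Chapters VI and XI]). *Let $X=\widetilde M+D\ge0$ be a continuous semimartingale on $[0,1]$, with local martingale part $\widetilde M$. Its local times $\mathcal L^x$ have a version that is right-continuous in $x$. For Borel $\varphi\ge0$,*
$$\int_0^1\varphi(X_t)\,d\langle\widetilde M\rangle_t=\int\varphi(x)\mathcal L^x\,dx,\qquad\mathcal L^0=2\int_0^1\mathbb I_{[X_t=0]}\,dD_t.$$
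*If $X_0=0$, $\langle\widetilde M\rangle_t=4\int_0^tX_s\,ds$ and $D_t=pt$ for a positive integer $p$, then $X$ has the law of the squared norm of a standard Brownian motion in $\mathbb R^p$.*
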